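# Complete exhaustion of the type I error level: admissible group-sequential tests for progression-free and overall survival

Claude

*Autonomous unpublished manuscript*

## Abstract

Progression-free survival (PFS) and overall survival (OS) are often tested together in a group-sequential closed test. Recent procedures use the correlation of the log-rank statistics to spend the full level $\alpha$ when both null hypotheses are true. We determine how much can be spent when only the OS hypothesis is true. We work in the Gaussian limit model, with any number of analyses and any known nonsingular covariance matrix.

We condition on the residual of the PFS statistics given the OS statistics. On OS we then spend the smaller of $\alpha$ and the conditional probability of rejecting the global null hypothesis. For the given global test, no level-$\alpha$ rule has a uniformly larger type I error. Every consonant closed test defined by efficacy boundaries can be completed in this way. Under proportional hazards for OS, the completion has at least the original OS power at every analysis. It makes no retrospective rejections, even if the original test does. If the global test has size $\alpha$, the completion is admissible for disjunctive and OS power among all procedures that control the family-wise error rate and spend no more on OS at interim analyses.

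In a two-analysis design without an interim OS test, only the final critical value changes. Unless one covariance identity holds, the completion recovers a fraction of the remaining OS power loss that tends to one as the PFS level tends to zero at fixed PFS power. In two-analysis designs, error control carries over to event-driven log-rank tests, under local PFS effects and under fixed effects that make the PFS statistic diverge.

## 1 Introduction

Many oncological trials are designed to support two claims. A benefit in PFS can be shown early and may lead to a provisional approval, while a benefit in OS is the more important result and takes longer to establish. If either claim counts as a success, the family-wise error rate (FWER) has to be controlled. The level given to PFS then costs power for OS.

The usual way to reduce this cost is a closed test (Marcus et al., 1976) that passes the level of a rejected hypothesis on to the other one (Maurer and Bretz, 2013). Anderson et al. (2022) showed how to use known correlations in such group-sequential procedures. Danzer et al. (2025) made this available for PFS and OS by deriving the joint distribution of the log-rank statistics at event-driven cutoffs, together with a consistent covariance estimator. In their simulations, about two thirds of the OS power lost to a Bonferroni correction is regained. They also recall the advice of Glimm et al. (2010) to avoid *look-back*, that is, rejections based on an earlier analysis after level has been passed on, although avoiding it costs power.

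These procedures exhaust the level when neither endpoint is affected by the treatment. A trial is rarely planned for that case. If the treatment improves PFS but not OS, the probability of a false OS claim is typically below $\alpha$ for every finite PFS effect. This raises three questions. How much of the unspent level can be used? Is there a procedure that cannot be improved further? Does dispensing with look-back have to cost power?

Earlier work addresses parts of this. Tamhane et al. (2010, 2018) lower the boundary of a secondary endpoint by calibrating it at the least favourable primary effect. Spiers et al. (2026) optimise weights within the class of graphical procedures. For a single analysis, there are optimality results for monotone procedures (Lehmann et al., 2005; Li and Dong, 2026) and for given power objectives (Heller et al., 2023). We are not aware of an admissibility result for group-sequential tests of two correlated endpoints.

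We answer the three questions in the Gaussian limit model, with power comparisons made under proportional hazards for OS.

- Every OS rule is matched in type I error, and matched or beaten in power at every analysis, by a rule that compares the current OS statistic with a threshold (Theorem 1).
- Among rules whose conditional error is at most $\alpha$, we characterise those whose type I error cannot be increased (Theorem 2).
- These two results give a completion of a given closed test, which is admissible in the sense stated in Theorem 3.
- In the simplest design of Danzer et al., the completion generically lowers the order of the OS power loss (Theorem 4).

The starting point is classical: we condition on a sufficient statistic for the nuisance parameter. See Matthes and Truax (1967), and for related uses Gutjahr et al. (2011) and Fithian and Lei (2022). Two difficulties arise here. First, PFS at an interim analysis is correlated with later deaths, so the statistics on which we condition at successive analyses are not nested. We handle this by adapting a stochastic order argument from the inverse first-passage problem (Klump and Kolb, 2023). Second, a competing procedure need not respect any conditional constraint. We handle this by combining log-concavity with the argument behind the uncertainty principle of Hardy (1933).

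Section 2 introduces the model. Section 3 contains the main results, and Section 4 applies them to the two-analysis design. Section 5 deals with practical issues and Section 6 with limitations. All proofs are in the technical appendix.

## 2 Joint distribution of the test statistics and the PFS residual

There are $K$ analyses, and large statistics favour the experimental arm. Let $S_k$ be the OS log-rank score at analysis $k$, with variance $I_k$, where $S_0=0$ and $0=I_0<I_1<\dots<I_K$. The increments $\Delta S_k=S_k-S_{k-1}$ are independent. We put $Y_k=S_k/\sqrt{I_k}$.

PFS is tested at one or more of the analyses, with standardised statistic $X_k$. The vector $W_k$ collects the PFS statistics available at analysis $k$. We assume that $(W_K,S_1,\dots,S_K)$ is normal, with arbitrary mean and known nonsingular covariance matrix. Nothing is assumed about the pattern of covariances between the endpoints.

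The null hypotheses are
$$H_{0,\mathrm{PFS}}\colon \mathbb E W_K=0,\qquad H_{0,\mathrm{OS}}\colon \mathbb E S_1=\dots=\mathbb E S_K=0 .$$
We write $\mathbb P_{\xi,\theta}$ for the law with $\mathbb E W_K=\xi$ and $\mathbb E S_k=\theta I_k$. Thus $\theta>0$ corresponds to a local proportional hazards benefit in OS, and the PFS effect $\xi$ is unrestricted. All laws in the model have the same null sets, and equalities of events are meant up to these sets.

**The closed test.** Fix $\alpha\in(0,1/2)$ and critical values $b_k,c_k,d_k\in(0,\infty]$ with $b_k\le d_k$. The global null hypothesis is rejected by analysis $k$ on the event
$$G_k=\bigcup_{j\le k}\big(\{X_j>c_j\}\cup\{Y_j>d_j\}\big),$$
where $X_j$ is omitted if PFS is not tested at analysis $j$. We require
$$\mathbb P_{0,0}(G_K)\le\alpha,\qquad \mathbb P_{0,0}(Y_k>b_k\text{ for some }k)\le\alpha .$$
The hypothesis $H_{0,\mathrm{OS}}$ is rejected by analysis $k$ on
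$$R^0_k=\bigcup_{j\le k}\big(G_j\cap\{Y_j>b_j\}\big)\qquad\text{or}\qquad R^0_k=G_k\cap\bigcup_{j\le k}\{Y_j>b_j\}.$$
The first version is the test without look-back, and the second is the test with look-back.

The rule for PFS has level $\alpha$ under $H_{0,\mathrm{PFS}}$, rejects by analysis $k$ only on $G_k$, and rejects whenever $X_k>c_k$. We never change it. The test is consonant: at least one hypothesis is rejected by analysis $k$ exactly on $G_k$. This framework contains the consonant designs of Danzer et al. and, with $d_k\equiv\infty$, the overall hierarchical strategy of Glimm et al.

**The residual.** Put $\gamma_{kj}=\operatorname{Cov}(W_k,\Delta S_j)/(I_j-I_{j-1})$ and
$$V_k=W_k-\sum_{j\le k}\gamma_{kj}\,\Delta S_j .$$
The residual $V_k$ involves only statistics available at analysis $k$ and their covariances. It is independent of $(S_1,\dots,S_k)$. Its law is nonsingular normal, and its mean ranges over the whole space as $\xi$ varies.

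Let $Q_k^v$ be the law of the data at analysis $k$ when the OS scores have their null distribution and $W_k=v+\sum_{j\le k}\gamma_{kj}\Delta S_j$. For every event $A$ determined at analysis $k$,
$$\mathbb P_{\xi,\theta}(A)=\mathbb E_{\xi,\theta}\Big[\int_A e^{\theta S_k-\theta^2I_k/2}\,dQ_k^{V_k}\Big].\tag{1}$$

An *OS rule* is a sequence of events $R_1\subset\dots\subset R_K$ such that $R_k\subset G_k$ and $R_k$ is determined at analysis $k$. It has *level* $\alpha$ if $\mathbb P_{\xi,0}(R_K)\le\alpha$ for all $\xi$. We define its *conditional error functions* $a_k$ and the functions $g_k$ by
$$a_k(v)=Q^v_k(R_k),\qquad g_k(v)=Q_k^v(G_k).$$
By (1), $\mathbb P_{\xi,0}(R_k)=\mathbb E_{\xi,0}\,a_k(V_k)$. The conditional error functions $a^0_k$ of either version of $R^0$ satisfy
$$a_K^0\le\min(\alpha,g_K),\tag{2}$$
because $R_K^0$ lies both in $G_K$ and in $\bigcup_k\{Y_k>b_k\}$.

## 3 Exhausting the type I error rate completely

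### 3.1 Threshold rules

A *threshold rule* is an OS rule of the form
$$R_k=R_{k-1}\cup\big(G_k\cap\{Y_k>t_k(V_k)\}\big),\qquad R_0=\emptyset,$$
with measurable functions $t_k$ taking values in $[-\infty,\infty]$. It rejects when the current OS statistic exceeds a critical value that depends on the residual. The closed test without look-back is the case $t_k\equiv b_k$.

**Theorem 1.** *For every OS rule $R$ there is a threshold rule $\tilde R$ with the same conditional error functions. For all $k$, all $\xi$ and all $\theta>0$,*
$$\mathbb P_{\xi,0}(\tilde R_k)=\mathbb P_{\xi,0}(R_k),\qquad \mathbb P_{\xi,\theta}(\tilde R_k)\ge\mathbb P_{\xi,\theta}(R_k).$$
*Unless $\tilde R=R$, there is an analysis at which the inequality is strict for all $\xi$ and all $\theta>0$. If $R_k\supset G_k\cap\{Y_k>b_k\}$ for all $k$, the thresholds can be chosen with $t_k\le b_k$.*

Each threshold is found by solving one equation, as in ordinary error spending. Covariances with future statistics are not needed.

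### 3.2 How much level can be spent

We say that an OS rule $R$ of level $\alpha$ *exhausts the level completely* if the following holds. Whenever an OS rule $R'$ of level $\alpha$ satisfies $\mathbb P_{\xi,0}(R'_K)\ge\mathbb P_{\xi,0}(R_K)$ for all $\xi$, equality holds for all $\xi$.

**Theorem 2.** *An OS rule with $a_K\le\alpha$ exhausts the level completely if and only if*
$$a_K=\min(\alpha,g_K)\quad\text{almost everywhere.}\tag{3}$$

The competitor $R'$ may have conditional error above $\alpha$. It could therefore try to overspend where $g_K>\alpha$ and pay for this with the level left over where $g_K<\alpha$. The theorem shows that no uniform gain can be made in this way. The reason is that $\{g_K\le\alpha\}$ is convex.

### 3.3 Completing a closed test

The *completion* $R^*$ of $R^0$ is the threshold rule with conditional error functions
$$a_k^*=a_k^0\quad(k<K),\qquad a_K^*=\min(\alpha,g_K).$$

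**Theorem 3.** *The completion exists, exhausts the level completely and has the following properties.*

*(a) Together with the original PFS rule, it controls the FWER strongly at level $\alpha$. Its thresholds satisfy $t_k\le b_k$. Hence it makes every rejection of the closed test without look-back, and at least one hypothesis is rejected by analysis $k$ exactly on $G_k$. If $R^0$ has no look-back, then $R^*_k=R^0_k$ for $k<K$.*

*(b) For either version of $R^0$, we have $\mathbb P_{\xi,\theta}(R_k^*)\ge\mathbb P_{\xi,\theta}(R^0_k)$ for all $k$, $\xi$ and $\theta>0$. Unless $R^*=R^0$, there is an analysis at which the inequality is strict for all these parameters.*

*(c) Suppose that $\mathbb P_{0,0}(G_K)=\alpha$. Consider any sequential procedure based on the same statistics that controls the FWER strongly at level $\alpha$. Let $G_k'$ be the event that it has rejected some hypothesis by analysis $k$, and $R_k'$ the event that it has rejected $H_{0,\mathrm{OS}}$. Assume that*

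1. *$\mathbb P(G'_k)\ge\mathbb P(G_k)$ for all $k$ and every nonzero mean vector;*
2. *$\mathbb P_{\xi,\theta}(R'_k)\ge\mathbb P_{\xi,\theta}(R_k^*)$ for all $k$, $\xi$ and $\theta>0$;*
3. *$\mathbb P_{\xi,0}(R_k')\le\mathbb P_{\xi,0}(R^*_k)$ for all $k<K$ and all $\xi$.*

*Then $G_k'=G_k$ and $R_k'=R_k^*$ for all $k$.*

Conditions 1 and 2 concern disjunctive power and OS power. Condition 3 says that the competitor spends no more on OS at the interim analyses. The competitor need not be a closed test or use boundaries.

Without look-back, $R^*$ contains $R^0$. Its gain in power then holds under every alternative, with or without proportional hazards. The next result shows that the gain is usually strict.

**Corollary 1.** *(a) Suppose that PFS is tested at analysis $k$ with $c_k<\infty$, and that $b_j<d_j$ for some $j<k$. Then the test with look-back differs from its completion.*

*(b) Suppose that PFS is tested only at the first analysis, with statistic $X$ and critical value $c<\infty$. Let the boundary $b$ have size exactly $\alpha$, and let $b\ne d$. Write $L=X-V_K=\sum_k l_kY_k$. Then $R^*=R^0$ if and only if either $L=0$, or there is a $j$ such that $L$ is a positive multiple of $Y_j$ and $b_k=d_k$ for all $k\ne j$.*

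## 4 The two-analysis design

Danzer et al. test PFS at a first cutoff, triggered by PFS events, and schedule the final OS test at a second cutoff, triggered by deaths. Here $K=2$, and we write $V=V_2=X-L$. Put
$$\beta_1=\frac{\operatorname{Cov}(X,S_1)}{I_1},\qquad \beta_2=\frac{\operatorname{Cov}(X,S_2-S_1)}{I_2-I_1},$$
so that $L=\beta_1S_1+\beta_2(S_2-S_1)$.

If the boundary $b$ has size $\alpha$ and $b_2<d_2$, Corollary 1(b) shows that the procedure is strictly improvable whenever $\beta_1\neq\beta_2$. This is the case in the first illness-death model of their simulation study. There the hazard of death is the same before and after progression. Under the null hypothesis, the OS martingale is then also a martingale for the filtration that includes progression, so $\beta_2=0$. Deaths without progression give $\beta_1>0$.

### 4.1 No interim test of OS

Let $b_1=d_1=\infty$ and $b_2=z=\Phi^{-1}(1-\alpha)$. Let $c=\Phi^{-1}(1-\alpha_{\mathrm{PFS}})$ with $0<\alpha_{\mathrm{PFS}}<\alpha$, and let $d=d_2$ solve $\mathbb P_{0,0}(X>c\text{ or }Y_2>d)=\alpha$. This is the procedure called EX/LAST by Danzer et al.

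Put $\rho=\operatorname{Corr}(X,Y_2)$, $r^2=\operatorname{Var}L$ and $s^2=r^2-\rho^2$. Then $s>0$ exactly when $\beta_1\ne\beta_2$. In that case the completion rejects $H_{0,\mathrm{OS}}$ if $Y_2>d$, or if $X>c$ and $Y_2>t(V)$. Here $t(v)\le z$ solves
$$\int_{t}^{z}\varphi(y)\,\Phi\Big(\frac{v-c+\rho y}{s}\Big)dy=\int_z^d\varphi(y)\,\Phi\Big(-\frac{v-c+\rho y}{s}\Big)dy,\tag{4}$$
and $t(v)=-\infty$ if there is no solution. After a PFS rejection, OS is thus tested at a nominal level above $\alpha$. The right-hand side of (4) is the level that the original test leaves unspent.

We measure the cost of the PFS test against a trial that tests OS alone:
$$\operatorname{loss}(R)=\mathbb P_{\xi,\theta}(Y_2>z)-\mathbb P_{\xi,\theta}(R_2).$$

**Theorem 4.** *Assume $\beta_1\ne\beta_2$. Fix the covariance matrix, $\theta>0$ and the power of the PFS test in $(0,1)$, and let $\alpha_{\mathrm{PFS}}\to0$. Then $w=d-z$ is positive and $w=O(\alpha_{\mathrm{PFS}})$. Moreover:*

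*(a) $\operatorname{loss}(R^0)$ is of exact order $w$.*

*(b) $\operatorname{loss}(R^*)=o(w)$. If $2r^2>1+\rho^2$, then $\operatorname{loss}(R^*)=O(w^2)$.*

*(c) There is a constant $C>0$ such that, for all small $\alpha_{\mathrm{PFS}}$, every OS rule of level $\alpha$ has loss at least $Cw^2$.*

To first order in $w$, the early PFS claim therefore costs no OS power.

For orientation, take $\alpha=0.025$, $\alpha_{\mathrm{PFS}}=0.005$, $r^2=0.74$, $\rho=0.69$, $\mathbb EX=3.4$ and $\mathbb EY_2=2.9$. These values roughly mimic the first scenario of Danzer et al. A coarse quadrature gives a loss of about 0.5 percentage points for $R^0$, in line with their simulated powers of 0.8313 and 0.8264. It gives about 0.1 points for $R^*$. These figures are approximate and are not used in any proof.

### 4.2 Event-driven log-rank tests

We now allow an interim test of OS again. The completion adds a rejection at the final analysis if $X>c$ and $\psi(V,Y_2)\le\alpha$, where
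$$\psi(v,y)=Q_2^v\big(R_2^0\cup\{X>c,\ Y_2>y\}\big).\tag{5}$$
This is a bivariate normal probability. With survival data, we compute $V$ and $\psi$ from the covariance estimator of Danzer et al., with estimated correlations truncated to $[-1,1]$.

We adopt their sampling model and regularity conditions. In particular, patients are independent and identically distributed, and recruitment and drop-out are independent of treatment and event times. We assume that the two cutoffs have distinct limits.

**Theorem 5.** *Suppose that the OS distributions are equal in the two arms. Suppose also that the estimated critical values satisfy $\hat b\le\hat d$ and converge in probability to values as in Section 2, with $b$ of size exactly $\alpha$. Infinite critical values are infinite for all $n$. The limit superior of the probability that the completed procedure rejects $H_{0,\mathrm{OS}}$ is at most $\alpha$ in each of the following cases.*

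*(a) The joint law of PFS and OS in the experimental arm approaches that of the control arm at rate $n^{-1/2}$, along a path that is differentiable in quadratic mean. The limiting covariance matrix of $(X,Y_1,Y_2)$ is nonsingular.*

*(b) The laws are fixed, and $X\to\infty$ or $X\to-\infty$ in probability.*

If $H_{0,\mathrm{PFS}}$ is true, the completed and the original procedure commit a family-wise error on the same event, so nothing new has to be shown.

## 5 Practical issues

### 5.1 Small critical values

The final threshold can be very low when $g_K(V_K)$ is close to or below $\alpha$. For a test without look-back, the protocol may fix a floor $t_0<b_K$ and use $\max(t_K,t_0)$. This preserves FWER control and all original rejections. Theorem 4(b) also remains true, as its proof shows, but admissibility is no longer guaranteed.

### 5.2 Harmful treatments

As in Danzer et al., our null hypothesis for OS is equality. In the two-analysis design, suppose that $\beta_1\ge\beta_2\ge0$, or equivalently $l_1,l_2\ge0$. Given $V$, the rejection region is then increasing in $(Y_1,Y_2)$. Since $V$ is independent of $(Y_1,Y_2)$, the level is also maintained whenever $\mathbb EY_1\le0$ and $\mathbb EY_2\le0$. Without this sign condition we make no claim for harmful treatments.

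### 5.3 Monotonicity

In (4), a stronger PFS result leaves less unspent level and moves $t$ up towards $z$. The completion is therefore not monotone in $X$. Improvements of this kind are known from other problems (Berger, 1989) and have been criticised (Perlman and Wu, 1999).

In the design of Section 4.1 this feature is unavoidable. Suppose that an OS rule of level $\alpha$ is nondecreasing in $X$ and has at least the power of $R^0$ for all $\xi$. Let $B'$ be the set of values of $(Y_1,Y_2)$ at which it rejects for some $X$. Letting $\xi\to\infty$ shows that $B'$ has level $\alpha$ and at least the power of $\{Y_2>z\}$. By the Neyman–Pearson lemma, $B'=\{Y_2>z\}$. The rule is then contained in $R^0$.

## 6 Discussion

Exhausting the level under the global null hypothesis does not make a closed test unimprovable. For the OS decision, condition (3) is the missing requirement. It can be met without changing the PFS rule, and for tests without look-back it changes only the final critical value. The covariance between the endpoints has so far served to calibrate the test of the intersection hypothesis. Our results show that it also improves the test of an elementary hypothesis.

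There are several limitations. The optimality results concern the Gaussian limit model and the chosen set of log-rank statistics. They do not exclude gains from more efficient statistics, and we have not studied finite samples. The comparison with look-back needs proportional hazards for OS, and it does not guarantee that the current OS statistic is nominally significant at a rejection. Theorem 5 is restricted to two analyses and does not cover fixed PFS effects that cancel in the log-rank statistic.

With more endpoints, Theorem 1 still applies, because its proof works for arbitrary increasing events $G_k$. Theorem 2 uses the convexity of the complement of $G_K$. This can fail when several hypotheses must all be rejected before OS is tested, and we leave that case open.

## A Technical appendix

The first lemma connects the conditional laws at successive analyses. Let $\Pi$ delete the coordinate of $W_k$ that is new at analysis $k$, if there is one. Let $\Delta\sim N(0,I_k-I_{k-1})$ and define
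$$T_kf(v)=\mathbb E f(\Pi v+\gamma_{k-1,k}\Delta).$$
We put $G_0=\emptyset$, $a_0=0$ and $T_1a_0=0$.

**Lemma 1.** *(a) For $k\ge2$, an event $A$ determined at analysis $k-1$ and $x\in[-\infty,\infty)$,*
$$Q_k^v(A\cap\{S_k>x\})=\mathbb E\Big[Q_{k-1}^{\Pi v+\gamma_{k-1,k}\Delta}\big(A\cap\{S_{k-1}>x-\Delta\}\big)\Big].\tag{6}$$

*(b) The conditional error functions of every OS rule satisfy*
$$T_ka_{k-1}\le a_k\le g_k,\qquad k=1,\dots,K.\tag{7}$$
*Conversely, every sequence of measurable functions satisfying (7) belongs to a threshold rule.*

*Proof.* Under $Q^v_k$ we have
$$W_{k-1}=\Pi v+\gamma_{k-1,k}\Delta S_k+\sum_{j<k}\gamma_{k-1,j}\Delta S_j .$$
The increment $\Delta S_k$ is independent of the earlier increments. Conditioning on it gives (6).

Taking $x=-\infty$ gives $Q_k^v(R_{k-1})=T_ka_{k-1}(v)$. Now (7) follows from $R_{k-1}\subset R_k\subset G_k$.

For the converse, suppose that $R_{k-1}$ has been constructed. The function
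$$t\mapsto Q_k^v\big(R_{k-1}\cup(G_k\cap\{Y_k>t\})\big)$$
is continuous and nonincreasing on $[-\infty,\infty]$, with end values $g_k(v)$ and $T_ka_{k-1}(v)$. Let $t_k(v)$ be the smallest $t$ at which it is at most $a_k(v)$. Its value there equals $a_k(v)$. The function $t_k$ is measurable, because $\{t_k\le t\}$ is given by an inequality between measurable functions of $v$. ∎

We always use these smallest thresholds. The next lemma compares the OS scores of the trials that have not yet rejected.

**Lemma 2.** *Let a threshold rule $\tilde R$ and an OS rule $R$ have conditional error functions that agree almost everywhere. Then $\mathbb P_{\xi,\theta}(\tilde R_k)\ge\mathbb P_{\xi,\theta}(R_k)$ for all $k$, $\xi$ and $\theta>0$. If the rules differ, the inequality is strict at the first analysis at which they differ.*

*Proof.* Define
$$p_k(v,x)=Q_k^v\big((G_k\setminus R_{k-1})\cap\{S_k>x\}\big),\qquad n_k(v,x)=Q_k^v\big((G_k\setminus R_k)\cap\{S_k>x\}\big),$$
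and define $\tilde p_k,\tilde n_k$ in the same way for $\tilde R$. At analysis $k$, both rules newly reject on a set of conditional probability $m_k=a_k-T_ka_{k-1}$. We show by induction that, for almost every $v$ and all $x$,
$$\tilde p_k(v,x)\le p_k(v,x),\qquad \tilde n_k(v,x)\le n_k(v,x).\tag{8}$$

We have $\tilde p_1=p_1$. For $k\ge2$, split $G_k\setminus R_{k-1}$ into $G_k\setminus G_{k-1}$ and $G_{k-1}\setminus R_{k-1}$. The first part is the same for both rules. By (6), the second part contributes
$$\mathbb E\,n_{k-1}(\Pi v+\gamma_{k-1,k}\Delta,\ x-\Delta).$$
The induction hypothesis thus gives $\tilde p_k\le p_k$. Exceptional sets cause no difficulty: by Fubini's theorem, for almost every $v$ the point $\Pi v+\gamma_{k-1,k}\Delta$ avoids a given null set almost surely.

The threshold rule removes the mass $m_k$ with the largest values of $S_k$, while $R$ removes the same mass in some other way. Hence
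$$\tilde n_k=(\tilde p_k-m_k)_+\le(p_k-m_k)_+\le n_k,$$
which proves (8).

Both rejection events lie in $G_k$, so (8) gives
$$Q_k^v(\tilde R_k\cap\{S_k>x\})\ge Q_k^v(R_k\cap\{S_k>x\}).$$
Multiply by $\theta e^{\theta x}$, integrate over $x$ and use (1). This yields the power inequality.

Now let $k$ be the first analysis at which the rules differ. For almost every $v$, the sets $\tilde R_k\setminus R_k$ and $R_k\setminus\tilde R_k$ have the same $Q_k^v$-probability. This probability is positive for a set of $v$ of positive measure. We have $Y_k>t_k(v)$ on the first set and $Y_k\le t_k(v)$ on the second. The density in (1) is strictly increasing in $Y_k$, so the inequality is strict. ∎

**Proof of Theorem 1.** Lemma 1 gives $\tilde R$, and (1) gives the equality of the type I errors. Lemma 2 gives the power comparison.

Here the conditional error functions agree everywhere, so (8) holds for every $v$. If $R_k\supset G_k\cap\{Y_k>b_k\}$ and $b_k<\infty$, then
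$$\tilde p_k(v,b_k\sqrt{I_k})\le p_k(v,b_k\sqrt{I_k})\le m_k(v).$$
This implies $t_k(v)\le b_k$. ∎

For Theorem 2 we need to locate the support of a signed function from bounds on its Gaussian averages. The complex-analytic step below is the one used for the theorem of Hardy (1933).

**Lemma 3.** *Let $V\sim N(\nu,\Sigma)$ on $\mathbb R^p$, with $\Sigma$ fixed and nonsingular. Let $N\subset\mathbb R^p$ be convex, and let $f$ be bounded and measurable. If*
$$|\mathbb E_\nu f(V)|\le\mathbb P_\nu(V\in N)\quad\text{for all }\nu\in\mathbb R^p,$$
*then $f=0$ almost everywhere outside $N$.*

*Proof.* If $N$ is empty, this is the completeness of the normal location family. Otherwise, the boundary of $N$ is a null set, and its closure is $\mathbb R^p$ or a countable intersection of closed half-spaces. It therefore suffices to treat a half-space. After an affine transformation, $\Sigma$ is the identity and $N=\{v_1\le0\}$.

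Fix $\nu'\in\mathbb R^{p-1}$ and put $h(t)=\mathbb Ef(t,\nu'+Z')$, where $Z'$ is standard normal. Then $h$ is bounded and $|\int h(t)\varphi(t-x)\,dt|\le\Phi(-x)$. The part of this integral over $t\le0$ is at most $\|h\|_\infty\Phi(-x)$ in absolute value. Hence
$$\Big|\int_0^\infty h(t)\varphi(t-x)\,dt\Big|\le(1+\|h\|_\infty)\,e^{-x^2/2},\qquad x\ge0 .$$

Consider the entire function
$$F(\zeta)=\int_0^\infty h(t)\,e^{\zeta t-t^2/2}\,dt .$$
There is a constant $M$ such that:

- $|F|\le M$ on the positive real axis, by the preceding bound;
- $|F|\le M$ on the closed left half-plane;
- $|F(x+iy)|\le Me^{x^2/2}$ everywhere.

For $\varepsilon>0$ put $F_\varepsilon(\zeta)=F(\zeta)e^{i\varepsilon\zeta^2}$, so that $|F_\varepsilon(x+iy)|=|F(x+iy)|e^{-2\varepsilon xy}$. Choose $\vartheta<\pi/2$ with $\tan\vartheta\ge1/(4\varepsilon)$. Then $|F_\varepsilon|\le M$ on both edges of the sector $0\le\arg\zeta\le\vartheta$. The function $F_\varepsilon$ has order at most $2$, and $2<\pi/\vartheta$. By the Phragmén–Lindelöf theorem, $|F_\varepsilon|\le M$ throughout the sector.

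Letting $\vartheta\to\pi/2$ and then $\varepsilon\to0$ shows that $|F|\le M$ in the first quadrant. The same holds in the fourth quadrant, since $F(\bar\zeta)=\overline{F(\zeta)}$. By Liouville's theorem $F$ is constant, and $F(x)\to0$ as $x\to-\infty$. Thus $F=0$. Uniqueness of the Laplace transform gives $h=0$ almost everywhere on $(0,\infty)$.

Apply this to a countable dense set of vectors $\nu'$ and use continuity in $\nu'$. For almost every $t>0$ we obtain $\mathbb Ef(t,\nu'+Z')=0$ for all $\nu'$. By completeness, $f=0$ almost everywhere on $\{v_1>0\}$. ∎

**Proof of Theorem 2.** Suppose that (3) fails. Then $a_K<\min(\alpha,g_K)$ on a set of positive measure. As in Lemma 1, we can add a set $G_K\cap\{Y_K>t(V_K)\}$ to $R_K$ so that the conditional error becomes $\min(\alpha,g_K)$. The new rule has level $\alpha$ and a strictly larger type I error for every $\xi$.

Now suppose that (3) holds. The complement of $G_K$ is convex, and under $Q_K^v$ the data are a linear function of $(v,S_1,\dots,S_K)$. Hence $1-g_K(v)$ is the integral over the OS scores of a jointly log-concave function. Marginals of log-concave functions are log-concave (Prékopa, 1973). It follows that
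$$N=\{g_K\le\alpha\}=\{1-g_K\ge1-\alpha\}$$
is convex.

Let $R'$ be an OS rule of level $\alpha$ whose type I error is at least that of $R$ for every $\xi$. Put $f=a_K'-a_K$. Since $\alpha-a_K$ vanishes almost everywhere outside $N$,
$$0\le\mathbb E_{\xi,0}f(V_K)\le\mathbb E_{\xi,0}[\alpha-a_K(V_K)]\le\mathbb P_{\xi,0}(V_K\in N)$$
for all $\xi$. By Lemma 3, $f=0$ almost everywhere outside $N$. Almost everywhere on $N$ we have $a_K'\le g_K=a_K$, so $f\le0$ there. As $f$ has nonnegative expectation, we conclude that
$$a_K'=a_K\quad\text{almost everywhere.}\tag{9}$$
The two type I errors are therefore equal. ∎

**Proof of Theorem 3.** By (2) and (7), the sequence $a^*$ satisfies (7). Hence $R^*$ exists, and it exhausts the level completely by Theorem 2. Let $\tilde R$ be the threshold version of $R^0$ from Theorem 1. The rules $R^*$ and $\tilde R$ have the same thresholds for $k<K$, and the last threshold of $R^*$ is no larger than that of $\tilde R$.

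(a) Theorem 1 gives $t_k\le b_k$. So $R^*$ contains the test without look-back and lies in $G$, and some hypothesis is rejected by analysis $k$ exactly on $G_k$.

If both hypotheses are true, the FWER is $\mathbb P_{0,0}(G_K)\le\alpha$. If only $H_{0,\mathrm{OS}}$ is true, it is $\mathbb E\,a_K^*(V_K)\le\alpha$. If only $H_{0,\mathrm{PFS}}$ is true, it is unchanged.

Finally, if $R^0$ has no look-back, it is a threshold rule. Lemma 2, applied in both directions, then gives $\tilde R=R^0$.

(b) This follows from Theorem 1 and the inclusions $R_k^*\supset\tilde R_k$. If $\tilde R\ne R^0$, strictness comes from Theorem 1. If $\tilde R=R^0$ but $R^*\neq R^0$, then $R_K^*\setminus R_K^0$ has positive probability.

(c) We first show that $G_k'=G_k$, by the argument of Birnbaum (1955) and Stein (1956). Suppose that $G_k\setminus G_k'$ has positive probability. Then there are a statistic $\ell\in\{X_j,Y_j\colon j\le k\}$, with finite critical value $\kappa$ in the definition of $G_k$, and an $\varepsilon>0$ such that
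$$A=\{\ell>\kappa+\varepsilon\}\setminus G_k'$$
has positive probability.

For $u>0$, the law with density $e^{u\ell-u^2/2}$ relative to $\mathbb P_{0,0}$ belongs to the model and has nonzero mean. Under this law, the complement of $G_k$ has probability at most $e^{u\kappa-u^2/2}$. The complement of $G'_k$ has probability at least $e^{u(\kappa+\varepsilon)-u^2/2}\,\mathbb P_{0,0}(A)$. For large $u$ this contradicts condition 1. Thus $G_k\subset G_k'$.

Since $\mathbb P_{0,0}(G_K')\le\alpha=\mathbb P_{0,0}(G_K)$, we obtain $G_K'=G_K$. Suppose that $G_k'\setminus G_k$ had positive probability for some $k<K$. By nonsingularity, all later statistics are negative with positive conditional probability. Then $G_K'\setminus G_K$ would have positive probability, which is impossible. So $G_k'=G_k$ for all $k$. After a change on a null set, $R'$ is therefore an OS rule of level $\alpha$.

Letting $\theta\downarrow0$ in condition 2 gives $\mathbb P_{\xi,0}(R_k')\ge\mathbb P_{\xi,0}(R_k^*)$ for all $k$ and $\xi$. For $k<K$, condition 3 turns this into an equality, and completeness gives $a_k'=a_k^*$ almost everywhere. For $k=K$, the same conclusion is (9). If $R'\ne R^*$, Lemma 2 now contradicts condition 2. ∎

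**Proof of Corollary 1.** (a) Consider the following two sets of values of $(Y_1,\dots,Y_k)$:

- $A_1$, on which $b_j<Y_j<\min(d_j,b_j+1)$ and all other coordinates lie in $(-2,-1)$;
- $A_2=(-1,0)^k$.

Both are bounded. Take $v$ with a sufficiently large coordinate for $X_k$ and sufficiently small other coordinates. Such $v$ form a set of positive measure. Under $Q_k^v$, the global hypothesis is then first rejected at analysis $k$ on both $A_1$ and $A_2$. The test with look-back rejects OS on $A_1$ but not on $A_2$, although $Y_k$ is larger on $A_2$. It is therefore not a threshold rule.

(b) Let $B=\{Y_k\le b_k\ \forall k\}$ and $D=\{Y_k\le d_k\ \forall k\}$. The two versions of $R^0$ coincide, and $R_K^0=D^c\cup(\{X>c\}\cap B^c)$. Hence
$$\alpha-a_K^0(v)=Q_K^v\big((D\setminus B)\cap\{L\le c-v\}\big),\qquad g_K(v)-a_K^0(v)=Q_K^v\big(B\cap\{L>c-v\}\big).$$
We have $R^*=R^0$ if and only if one of these two terms vanishes for almost every $v$. This is equivalent to
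$$\sup_BL\le\inf_{D\setminus B}L .$$

The inequality holds in the two stated cases. Conversely, suppose that it holds and that $L\neq0$. The supremum is finite, so $l_k\ge0$ for all $k$. If $b_j<d_j$, then $D\setminus B$ contains points with $Y_j$ fixed and all other coordinates arbitrarily negative. The infimum is finite, so $l_k=0$ for all $k\ne j$. Since $L\ne0$, there is exactly one such $j$, and $l_j>0$. ∎

**Proof of Theorem 4.** We have $d>z$, because $\{X>c,\ Y_2\le z\}$ has positive probability. The Bonferroni inequality gives $d\le\Phi^{-1}(1-\alpha+\alpha_{\mathrm{PFS}})$. Hence $w=O(\alpha_{\mathrm{PFS}})$.

Put $\mu=\theta\sqrt{I_2}$ and $\Lambda(y)=e^{\mu y-\mu^2/2}$, with $\Lambda(-\infty)=0$. Since the PFS power is fixed, $U=V-c$ has a fixed normal law with variance $1-r^2$. For every $\theta$, the law of $L$ given $Y_2=y$ is $N(\rho y,s^2)$. Therefore
$$e(y)=\mathbb P_{\xi,\theta}(X\le c\mid Y_2=y)=\mathbb E\,\Phi\big(-(U+\rho y)/s\big)$$
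is positive, continuous and independent of $\alpha_{\mathrm{PFS}}$.

(a) We have $\operatorname{loss}(R^0)=\int_z^d\varphi(y-\mu)e(y)\,dy$, which is of exact order $w$.

(b) Condition on $V$ and write $t=t(V)$. Compared with $\{Y_2>z\}$, the completion omits the set $\{z<Y_2\le d,\ X\le c\}$, whose $Q_2^V$-probability is some $\eta<w$. It adds the set $\{t<Y_2\le z,\ X>c\}$, which has probability $\eta$ unless $t=-\infty$. By (1), the conditional loss is at most $w\,(\Lambda(d)-\Lambda(t))$.

Put
$$q(U)=\min_{z-1\le y\le z}\varphi(y)\,\Phi\big((U+\rho y)/s\big)\in(0,1).$$
If $w\le q(U)$, then (4) gives $t\ge z-w/q(U)$, and hence $\Lambda(d)-\Lambda(t)\le2\mu\Lambda(d)\,w/q(U)$. In every case, $\Lambda(d)-\Lambda(t)\le\Lambda(d)$. It follows that
$$\operatorname{loss}(R^*)\le C_1\,w\;\mathbb E\min\{1,\ w/q(U)\}$$
for a constant $C_1$. The right-hand side is $o(w)$ by dominated convergence, and the loss is nonnegative by the argument for (c).

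The normal tail bound gives $1/q(U)\le C_2\exp\{U^2/(2s^2)+C_2|U|\}$. This is integrable if $1-r^2<s^2$, that is, if $2r^2>1+\rho^2$. The loss is then $O(w^2)$.

A floor $t_0<z$ is inactive whenever $w\le q(U)\min(1,z-t_0)$. The same bound therefore holds with a floor, with a larger $C_1$.

(c) Let $\mathbb P^\circ$ be the law with $\theta=0$ under which $V$ has the same distribution as under $\mathbb P_{\xi,\theta}$. Then $d\mathbb P_{\xi,\theta}/d\mathbb P^\circ=\Lambda(Y_2)$. For an OS rule $R$ of level $\alpha$,
$$\operatorname{loss}(R)=\mathbb E^\circ\Big[\big(\Lambda(Y_2)-\Lambda(z)\big)\big(\mathbf 1_{\{Y_2>z\}}-\mathbf 1_{R_2}\big)\Big]+\Lambda(z)\big(\alpha-\mathbb P^\circ(R_2)\big).$$
The integrand and the last term are nonnegative. Since $R_2\subset G_2$, the rule does not reject on $\{z<Y_2\le d,\ X\le c\}$. Hence
$$\operatorname{loss}(R)\ge\int_z^d\big(\Lambda(y)-\Lambda(z)\big)\varphi(y)e(y)\,dy\ge Cw^2 .\qquad∎$$

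For the last proof we use two results of Danzer et al. (2025).

First, suppose that the two arms have the same law. The log-rank statistic for endpoint $E$ at either event-driven cutoff then differs by $o_{\mathbb P}(1)$ from $n^{-1/2}\sum_i(Z_i-\pi)M_{E,i}$. Here $Z_i$ is the treatment indicator, $\pi=\mathbb EZ_i$, and $M_{E,i}$ is the martingale residual at the limiting cutoff. The covariance estimator is consistent. This is their Theorem 1, with its proof, and their Theorem 2.

Second, the cutoffs converge in probability. A process that converges to a continuously time-changed Brownian motion can be evaluated at the limiting cutoffs instead, with error $o_{\mathbb P}(1)$. These are their Lemmas 1 and 2.

**Proof of Theorem 5.** (a) By contiguity, the linear approximation and the consistency of the covariance estimator remain valid. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $(X,Y_1,Y_2)$ converges to a normal vector with the null covariance matrix. Its mean is given by the covariances of the linear terms with the score of the path.

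The OS distribution is constant along the path, so the score has conditional mean zero given the OS time. The OS martingale residuals depend on the event times only through the OS time. Hence both OS means vanish.

The function $\psi$ in (5) is jointly continuous in $(v,y)$, the correlations and the critical values, except possibly when $L=0$ and $v=c$. The event $V=c$ has probability zero in the limit.

Let $B$ be as in the proof of Corollary 1. For fixed $v$, we can write $\psi(v,y)=a_2^0(v)+m_v((y,\infty))$, where
$$m_v(\cdot)=Q_2^v\big(B\cap\{X>c\}\cap\{Y_2\in\cdot\}\big)$$
is a measure without atoms. The set $\{y\colon\psi(v,y)=\alpha\}$ therefore has $m_v$-measure zero. So the test decision is almost surely continuous at the limiting statistics and parameters. By the continuous mapping theorem, the rejection probability converges to $\mathbb E\min(\alpha,g_2(V))\le\alpha$.

(b) Under equal OS distributions, the OS log-rank process converges to a time-changed Brownian motion (Sellke and Siegmund, 1983). By the second result above, $(Y_1,Y_2)$ has its usual null limit. Every rejection by the original procedure requires $Y_k>\hat b_k$ for some $k$, and the probability of this tends to $\alpha$. It remains to show that the added rejections have vanishing probability.

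If $X\to-\infty$, this is immediate, since they require $X>\hat c$.

If $X\to\infty$, then the estimated residual also tends to infinity. Indeed, the estimated regression coefficients are bounded in probability, because the estimated correlations are bounded and the correlation of $Y_1$ and $Y_2$ has a limit below one. The estimated value of $\psi(V,y)$ thus converges in probability, uniformly in $y$, to
$$\mathbb P_{0,0}\big(B^c\cup\{Y_2>y\}\big).$$
This limit is continuous in $y$ and exceeds $\alpha$ for every $y<b_2$. An added rejection requires both $Y_2\le\hat b_2$ and an estimated value of $\psi(V,Y_2)$ of at most $\alpha$. Its probability therefore tends to zero. ∎

## References

Anderson, K. M., Guo, Z., Zhao, J. and Sun, L. Z. (2022). A unified framework for weighted parametric group sequential design. *Biometrical Journal* 64.

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *Journal of the American Statistical Association* 84.

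Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics* 26.

Danzer, M. F., Rufibach, K., Beyersmann, J. and Schmidt, R. (2025). Exhausting the type I error level in event-driven group-sequential designs with a closed testing procedure for progression-free and overall survival. arXiv:2512.08658.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50.

Glimm, E., Maurer, W. and Bretz, F. (2010). Hierarchical testing of multiple endpoints in group-sequential trials. *Statistics in Medicine* 29.

Gutjahr, G., Brannath, W. and Bauer, P. (2011). An approach to the conditional error rate principle with nuisance parameters. *Biometrics* 67.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society* 8.

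Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. *Biometrics* 79.

Klump, A. and Kolb, M. (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. *Theory of Probability and Its Applications* 67.

Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics* 33.

Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63.

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Annals of Mathematical Statistics* 38.

Maurer, W. and Bretz, F. (2013). Multiple testing in group sequential trials using graphical approaches. *Statistics in Biopharmaceutical Research* 5.

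Perlman, M. D. and Wu, L. (1999). The Emperor's new tests. *Statistical Science* 14.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* 70.

Spiers, A. D. V., Grayling, M. J., Wheeler, G. M. and Mander, A. P. (2026). Gain-function optimisation of graphical multiple testing procedures for confirmatory clinical trials. arXiv:2609.19994.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Annals of Mathematical Statistics* 27.

Tamhane, A. C., Gou, J., Jennison, C., Mehta, C. R. and Curto, T. (2018). A gatekeeping procedure to test a primary and a secondary endpoint in a group sequential design with multiple interim looks. *Biometrics* 74.

Tamhane, A. C., Mehta, C. R. and Liu, L. (2010). Testing a primary and a secondary endpoint in a group sequential design. *Biometrics* 66.

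van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
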